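# Maximum Likelihood with $m$ Parameters from $m^{1/2+\varepsilon}$ Observations in Exponential Families with Sub-Exponential Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that maximum likelihood in an $m$-parameter exponential family can work with far fewer than $m$ observations. Suppose that the standardized sufficient statistic is sub-exponential under the true law, with a fixed constant, and that the parameter is constrained to a closed convex set containing the truth. Fix $\varepsilon>0$ and take $N\ge m^{1/2+\varepsilon}$ observations. With probability tending to one as $m\to\infty$, the estimator exists, and the Kullback–Leibler divergence of the fitted law from the true law is at most $(1+o(1))\,m/(2N)$. Neither the exponent $1/2$ nor the constant can be lowered. The main tool is a central limit theorem that applies, at the same sample size, to every Lipschitz convex function of a sum of i.i.d. sub-exponential vectors. Its error is a vanishing fraction of the Gaussian width of the set of subgradients. Applications include joint estimation of a Gaussian mean and covariance, self-concordant families, and Monte Carlo integration of nonnegative functions.

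## 1 Introduction

This paper concerns the minimizer $\hat\theta$, over a closed convex set $\mathcal C\subset\mathbb R^m$, of the negative log-likelihood

$$
\ell(\theta)=\Lambda(\theta)-\Big\langle\theta,\frac1N\sum_{i=1}^N T(x_i)\Big\rangle. \tag{1}
$$

Here $P_\theta$ has density $\exp(\langle\theta,T(x)\rangle-\Lambda(\theta))$ with respect to a fixed base measure, and $\Lambda=\infty$ where no normalization is possible. The observations are independent draws from $P_*=P_{\theta_*}$, with $\theta_*\in\mathcal C$. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence.

For fixed $m$ and large $N$, the unconstrained estimator has divergence close to $\chi^2_m/(2N)$. We ask how small $N$ may be before the bound $m/(2N)$ fails. The general theories with growing dimension [9, 15, 17, 18] rely on a quadratic approximation of $\Lambda$ near $\theta_*$. For the unpenalized estimator they require $N$ to be at least of order $m$.

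Our only distributional assumption is a tail condition of the kind used in [9].

**Definition 1.** A centered random vector $T\in\mathbb R^m$ is *$\kappa$-sub-exponential* if $\mathbb E\exp(|\langle u,T\rangle|/\kappa)\le2$ for every unit vector $u$. An exponential family is *$\kappa$-sub-exponential at $\theta_*$* if, under $P_*$, its statistic has a nonsingular covariance $\mathcal I$ and $\mathcal I^{-1/2}(T-\mathbb ET)$ is $\kappa$-sub-exponential.

### 1.1 Motivating problems

**Gaussian joint likelihood estimation** In the natural parameters $\Omega=\Sigma^{-1}$ and $\eta=\Omega\mu$, the $p$-variate Gaussian family has

$$
\Lambda(\Omega,\eta)=\phi(\Omega,\eta)-\tfrac12\log\det\Omega,
$$

where $\phi(\Omega,\eta)=\frac12\eta^T\Omega^{-1}\eta$ is the matrix perspective function. Won [21] computed the proximity operator of $\phi$, which makes the constrained problem accessible to proximal algorithms. His experiments have $N<p$ and use a ridge penalty to secure a minimizer. This raises the question of when constraints alone give a minimizer, and whether it is accurate.

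For linear constraints on $\Omega$, existence is the subject of the theory of maximum likelihood thresholds [2, 7, 20]. The rank bound for semidefinite programs implies that about $\sqrt{2m}$ observations suffice for existence in a graphical model (see [11] for this bound). Those arguments are algebraic and give no error estimate. We find that the square root comes from the tails of the statistic, and that it governs accuracy as well.

**Gaussian approximation of suprema** The error of $\hat\theta$ is controlled by a supremum of the form $\sup_{\theta\in K}\langle\theta,N^{-1/2}\sum_iT_i\rangle$. For sub-exponential vectors and arbitrary $K$, chaining with Bernstein's inequality [19] bounds its mean by a multiple of the Gaussian value once $N\gtrsim m$. General Wasserstein bounds [3] also need $N\gg m$. Smaller samples are known to suffice under extra structure, such as a finite $K$ with $\log|K|$ below a small power of $N$ [5], or a log-concave law [6]. The statistic $xx^T$ is not log-concave, and the sets $K$ that we need have no small nets.

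### 1.2 Contributions

For sub-exponential statistics, large $m$, and $N\ge m^{1/2+\varepsilon}$, we 1) prove that $\hat\theta$ exists and obeys the classical bound $m/(2N)$ to first order; 2) prove a central limit theorem for all Lipschitz convex functions, with an error relative to the Gaussian width; 3) bound the Gaussian width of Kullback–Leibler balls of radius up to order $m^{1/2-\varepsilon}$, with the sharp constant; 4) apply these results to Gaussian and self-concordant models and to Monte Carlo integration.

## 2 Characterization of the error via Kullback–Leibler balls

Throughout, $\kappa\ge2$ and $\varepsilon\in(0,1/2]$ are fixed, $m$ is sufficiently large in terms of them, and $L=\log m$. Constants $c,C>0$, and the rate at which $o(1)$ vanishes as $m\to\infty$, depend only on $\kappa$ and $\varepsilon$.

We write $|\cdot|$ for the Euclidean norm, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$, and $I(\cdot\,;\cdot)$ for mutual information. The vector $g$ is standard Gaussian in $\mathbb R^m$, and is $2$-sub-exponential. A compact set $K$ has support function $h_K(x)=\max_{\theta\in K}\langle\theta,x\rangle$ and Gaussian width $w(K)=\mathbb Eh_K(g)$. Since $\mathbb E\langle\theta,g\rangle_+=|\theta|/\sqrt{2\pi}$,

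$$
0\in K\quad\Longrightarrow\quad\max_{\theta\in K}|\theta|\le3w(K). \tag{2}
$$

We also use the Donsker–Varadhan inequality

$$
\mathbb E_Q\,\xi\le D(Q\|P)+\log\mathbb E_P\,e^{\xi}. \tag{3}
$$

After affine changes of parameter and statistic, we may assume that $\theta_*=0$, that the base measure is $P_*$, and that $T$ is *isotropic*, meaning centered with identity covariance. Then

$$
\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,T\rangle}=D(P_*\|P_\theta),\qquad \ell(\theta)=\Lambda(\theta)-\langle\theta,\bar T\rangle,
$$

where $\bar T$ is the sample mean. The function $\Lambda$ is lower semicontinuous and strictly convex on its domain. Define the Kullback–Leibler ball $K_q=\{\theta:\Lambda(\theta)\le q\}$.

This ball is compact. For a unit vector $u$, the variable $y=\langle u,T\rangle$ has mean $0$, variance $1$, and $\mathbb Ey^4\le24\kappa^4$. The Hölder and Paley–Zygmund inequalities give $\mathbb P(y\ge c)\ge c$. Hence $\mathbb Ee^{sy}\ge1+c(e^{cs}-1-cs)$ for $s\ge0$, so $\Lambda(su)\ge c'\min(s,s^2)$ and

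$$
\max_{\theta\in K_q}|\theta|\le C(\sqrt q+q). \tag{4}
$$

Suppose that $\hat\theta$ exists, and write $\hat P=P_{\hat\theta}$. The left derivative of $s\mapsto\ell(s\hat\theta)$ at $s=1$ is nonpositive. By monotone convergence it equals $\mathbb E_{\hat P}\langle\hat\theta,T\rangle-\langle\hat\theta,\bar T\rangle$. Therefore

$$
D(\hat P\|P_*)+D(P_*\|\hat P)=\mathbb E_{\hat P}\langle\hat\theta,T\rangle\le\langle\hat\theta,\bar T\rangle. \tag{5}
$$

The task is thus to bound $h_{K_q}(\bar T)$ for $q$ of order $m/N$. When $N\ll m$, the set $K_q$ can be far from a Euclidean ball, and (4) is too weak for this purpose. The next section supplies the estimates needed for our main result.

**Theorem 1.** *There is $m_0(\kappa,\varepsilon)$ such that the following holds for $m\ge m_0$ and $N\ge m^{1/2+\varepsilon}$. Let an $m$-parameter exponential family be $\kappa$-sub-exponential at $\theta_*$, and let $\mathcal C\ni\theta_*$ be closed and convex. With probability at least $1-m^{-\varepsilon/25}$, the function (1) has a unique minimizer over $\mathcal C$, and*

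$$
D(\hat P\|P_*)\le(1+m^{-\varepsilon/25})\frac m{2N},\qquad
D(\hat P\|P_*)+D(P_*\|\hat P)\le(1+m^{-\varepsilon/25})\frac{2m}N .
$$

**Remark 1.** The exponent $1/2$ is optimal. The centered Gaussian family has $m=p(p+1)/2$ and satisfies the tail condition (Section 4), but has no maximum likelihood estimator when $N<p$. The first constant is optimal, because the Gaussian location family has $D(\hat P\|P_*)=\chi_m^2/(2N)$. Some tail condition is necessary: for $m+1$ equally likely multinomial cells, the estimator does not exist when $N\le m$.

## 3 Central limit theorem for convex functions

The first step replaces the sample mean by a Gaussian vector.

**Theorem 2.** *Let $m\ge m_0(\kappa,\varepsilon)$ and $N\ge m^{1/2+\varepsilon}$. Let $T,T'\in\mathbb R^m$ be $\kappa$-sub-exponential with the same covariance, and let $T_i,T_i'$ be independent copies. If $f:\mathbb R^m\to\mathbb R$ is convex and all its subgradients lie in a compact convex set $K$, then*

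$$
\Big|\mathbb Ef\Big(\frac1{\sqrt N}\sum_{i=1}^NT_i\Big)-\mathbb Ef\Big(\frac1{\sqrt N}\sum_{i=1}^NT_i'\Big)\Big|\le m^{-\varepsilon/7}w(K).
$$

*In particular, if $T$ is isotropic, then for every norm on $\mathbb R^m$ the ratio $\mathbb E\|N^{-1/2}\sum_iT_i\|\,/\,\mathbb E\|g\|$ lies within $m^{-\varepsilon/7}$ of one.*

**Remark 2.** This exponent is also optimal. Take $T=xx^T-I_p$ with $x$ standard Gaussian, and $f(M)=\lambda_{\max}(-M)$. For $N<p$ the first expectation equals $\sqrt N$. Its Gaussian counterpart is $(2+o(1))\sqrt p$, while $w(K)$ has order $\sqrt p$.

For a $\kappa$-sub-exponential $T$, let $\tilde T$ be the vector obtained by centering $T\,\mathbf 1\{|T|\le40\kappa L\sqrt m\}$. A union bound over coordinates shows that the discarded event has probability at most $2m^{-39}$. Also $\mathbb E|T|^4\le24\kappa^4m^2$. It follows that $\tilde T$ is $2\kappa$-sub-exponential, that $\|\tilde T\|_2\le\|T\|_2$, and that

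$$
|\tilde T|\le41\kappa L\sqrt m,\qquad\|T-\tilde T\|_2\le m^{-9},\qquad\|\operatorname{Cov}T-\operatorname{Cov}\tilde T\|_{\rm op}\le m^{-9}. \tag{6}
$$

**Lemma 1.** *Let $T,T'$ be $\kappa$-sub-exponential. Let $f$ be convex with subgradients in a compact convex set $K\ni0$, and put $w=w(K)$. There is a smooth convex $F$, with $\nabla F\in K$ everywhere, such that:*

*(a) $f\le F\le f+m^{-\varepsilon/6+o(1)}w$ and $\operatorname{Tr}\nabla^2F\le mw$.*

*(b) For every $x$, the function $G(t)=\mathbb EF(x+t\tilde T)$ satisfies*

$$
|G'''(t)|\le m^{1/4+\varepsilon/3+o(1)}w,\qquad0\le t\le3m^{-1/4-\varepsilon/2}.
$$

*The same bound holds with $\tilde T'$ in place of $\tilde T$.*

The Supplement contains the proof of this lemma, which is the technical core of the paper.

*Proof of Theorem 2.* Subtracting a linear function from $f$ changes neither expectation and only translates $K$. So assume $0\in K$. By (2), $f$ is $3w$-Lipschitz. By (6), truncating the summands changes each expectation by at most $3m^{-9}w$. Replacing $f$ by $F$ changes each by at most $m^{-\varepsilon/6+o(1)}w$.

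Put $t=N^{-1/2}\le m^{-1/4-\varepsilon/2}$. Taylor's formula, (6), and Lemma 1 give, for every $x$,

$$
|\mathbb EF(x+t\tilde T)-\mathbb EF(x+t\tilde T')|\le t^2m^{-8}w+t^3m^{1/4+\varepsilon/3+o(1)}w .
$$

Exchange the $N$ summands one at a time, as in Lindeberg's method. The total error is at most $m^{-\varepsilon/6+o(1)}w$. □

The same lemma controls the width of $K_q$. To first order, it is at most what it would be if $\Lambda$ were exactly quadratic.

**Theorem 3.** *Let $m\ge m_0(\kappa,\varepsilon)$, and let $T$ be isotropic and $\kappa$-sub-exponential. For $0<q\le4m^{1/2-\varepsilon}$,*

$$
w(K_q)\le(1+m^{-\varepsilon/7})\sqrt{2qm}.
$$

*Proof.* Apply Lemma 1 to $f=h_{K_q}$, with $w=w(K_q)$. Set $G(s)=\mathbb EF(g+s\tilde T)$, where $g$ is independent of $T$. We bound $G'(t)$ from both sides at $t=\sqrt{2q/m}\le3m^{-1/4-\varepsilon/2}$.

Gaussian integration by parts, convexity, and part (a) give

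$$
\mathbb E\operatorname{Tr}\nabla^2F(g)=\mathbb E\langle\nabla F(g),g\rangle\ge\mathbb EF(g)-F(0)\ge(1-m^{-\varepsilon/6+o(1)})w .
$$

By (6), $G''(0)$ obeys the same lower bound. Since $G'(0)=0$, part (b) yields

$$
G'(t)\ge(1-m^{-\varepsilon/6+o(1)})\,tw .
$$

For the upper bound, put $Y=g+t\tilde T$ and $\theta=\nabla F(Y)\in K_q$. Then $G'(t)=\mathbb E\langle\theta,\tilde T\rangle$. Applying (3) to the conditional law of $T$ given $Y$, we obtain

$$
\mathbb E\langle\theta,T\rangle\le I(T;Y)+\mathbb E\Lambda(\theta)\le\tfrac12t^2\,\mathbb E|\tilde T|^2+q\le2q .
$$

Moreover, $\nabla F$ is $mw$-Lipschitz, so

$$
\mathbb E\langle\theta,\tilde T-T\rangle=\mathbb E\langle\nabla F(Y)-\nabla F(g),\tilde T-T\rangle\le m^{-7}tw .
$$

Thus $(1-m^{-\varepsilon/6+o(1)})\,w\le2q/t=\sqrt{2qm}$. □

*Proof of Theorem 1.* Put $q_0=m/N\le m^{1/2-\varepsilon}$ and $\delta=m^{-\varepsilon/22}$. For $0<q\le4q_0$, consider the convex function $f=(h_{K_q}-w(K_q))_+$, whose subgradients lie in $K_q$. The Gaussian Poincaré inequality and (4) give

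$$
\mathbb Ef(g)\le C(\sqrt q+q)\le Cm^{-1/4}\sqrt{qm}.
$$

Theorems 2 and 3 then give $\mathbb Ef(\sqrt N\,\bar T)\le Cm^{-\varepsilon/7}\sqrt{qm}$. By Markov's inequality and Theorem 3,

$$
h_{K_q}(\bar T)\le(1+2\delta)\sqrt{2qq_0}
$$

outside an event of probability at most $Cm^{-\varepsilon/7}/\delta$.

Take a union bound over $q=j\delta q_0$ for integers $1\le j\le4/\delta$. The failure probability is at most $Cm^{-\varepsilon/7}/\delta^2\le m^{-\varepsilon/25}$. On the remaining event, rounding $\Lambda(\theta)$ up to this grid gives

$$
\langle\theta,\bar T\rangle\le(1+2\delta)\sqrt{2q_0(\Lambda(\theta)+\delta q_0)}\qquad\text{for all }\theta\in K_{3q_0}. \tag{7}
$$

As $\sqrt6<3$, we have $\ell>0=\ell(0)$ wherever $\Lambda=3q_0$. If $3q_0<\Lambda(\theta)<\infty$, then $\Lambda$ is continuous on the segment $[0,\theta]$ and crosses this level. Convexity gives $\ell(\theta)>0$. Hence $\ell$ attains its minimum over $\mathcal C$ in the compact set $\mathcal C\cap K_{3q_0}$. The minimizer is unique by strict convexity.

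Set $a=\Lambda(\hat\theta)/q_0$ and $b=\langle\hat\theta,\bar T\rangle/q_0$. From $\ell(\hat\theta)\le0$ and (7),

$$
a\le b\le(1+2\delta)\sqrt{2(a+\delta)} .
$$

This implies $b-a\le\frac12+C\delta$ and $b\le2+C\delta$. By (5), the two quantities in the theorem are at most $(b-a)q_0$ and $bq_0$. □

## 4 Applications

### 4.1 Likelihood estimation

**Gaussian joint likelihood estimation** Let $\mathcal C$ be a closed convex set of pairs $(\Omega,\eta)$ that contains the true pair and has affine dimension $m$. Its affine hull defines an $m$-parameter exponential family.

Each standardized linear function $y$ of the statistic is a polynomial of degree at most two in a Gaussian vector. Hypercontractivity [14] gives $\mathbb E|y|^j\le j^j$ for $j\ge1$. Thus $\mathbb Ee^{|y|/6}\le\sum_{j\ge0}(e/6)^j\le2$, and $\kappa=6$ is admissible.

**Corollary 1.** *For $m\ge m_0(\varepsilon)$ and $N\ge m^{1/2+\varepsilon}$, the conclusions of Theorem 1 hold for every such $\mathcal C$, whatever the dimension $p$, the true mean, and the condition number of the true covariance.*

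For example, a graphical model with edge set $E$ and unknown mean has $m=2p+|E|$. Convex inequalities satisfied by the truth, such as the variance bounds in [21], may be imposed in addition. They do not by themselves lower $m$.

**Self-concordant families** Suppose that $\Lambda$ has an open domain and satisfies

$$
|\nabla^3\Lambda[u,u,u]|\le2\,(\nabla^2\Lambda[u,u])^{3/2}.
$$

In standardized coordinates, the usual bound for self-concordant functions [13] reads $\Lambda(su)\le-s-\log(1-s)$ for $|u|=1$ and $0\le s<1$. Taking $s=1/2$ in the directions $\pm u$ gives $\mathbb Ee^{|\langle u,T\rangle|/2}\le2.5$. By Jensen's inequality, $\kappa=4$ is admissible.

**Corollary 2.** *For $m\ge m_0(\varepsilon)$ and $N\ge m^{1/2+\varepsilon}$, the conclusions of Theorem 1 hold in every minimal exponential family with this property, uniformly over the true parameter.*

### 4.2 Monte Carlo integration

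Integrating every member of an $(m+1)$-dimensional function space to small error relative to its $L^2$ norm takes on the order of $m$ random points or more. The nonnegative members need far fewer.

**Corollary 3.** *Let $T$ be isotropic and $\kappa$-sub-exponential. Let $\mathcal F$ consist of the affine functions of $T$ that are almost surely nonnegative and have mean one. If $m\ge m_0(\kappa,\varepsilon)$ and $N\ge m^{1/2+\varepsilon}$, then*

$$
\mathbb E\sup_{v\in\mathcal F}\Big|\frac1N\sum_{i=1}^Nv(T_i)-1\Big|\le8m^{-\varepsilon/4}.
$$

*Proof.* Write $v=1-\langle\theta,T\rangle$, and put $q=m^{1/2-\varepsilon/2}$. Nonnegativity implies $\Lambda(q\theta)\le q$. Hence $\pm\theta$ lie in $K=q^{-1}\operatorname{conv}(K_q\cup-K_q)$.

Theorem 3, with $\varepsilon/2$ in place of $\varepsilon$, gives $w(K)\le2w(K_q)/q\le4\sqrt{m/q}$. By Theorem 2, the expectation is at most $2w(K)/\sqrt N\le8m^{-\varepsilon/4}$. □

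## 5 Discussion

The classical bound $m/(2N)$ remains valid far below the sample size at which the likelihood is uniformly close to a quadratic. For $N<m$ the bound is no longer small, so it is a statement about the error per parameter and does not give consistency in total variation.

Three questions remain open here. The argument loses a factor $m^{o(1)}$, and we do not know whether $N/\sqrt m\to\infty$ suffices. The failure probability and the constant for $D(P_*\|\hat P)$ have not been optimized. Finally, tails lighter than exponential may permit a smaller exponent.

# Supplement

## A Proofs

Several ideas below come from earlier work. Lemma A.3 is an information-theoretic form of Sudakov's inequality; see [1, 12] for related uses of information in chaining. Lemma A.4 adapts Pisier's $K$-convexity estimate [16]. Markov's polynomial inequality is used in the spirit of [4]. For log-concave laws, a volume analogue of Theorem 3 in the range $q\lesssim\sqrt m$ follows from [10].

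### A.1 A key lemma

Lemma 1 rests on the following comparison, which loses a factor $m^{o(1)}$.

**Lemma A.1.** *Let $X\in\mathbb R^m$ be $1$-sub-exponential with $|X|\le B$, where $1\le B\le m$. Let $S_n$ be a sum of $n\le m$ independent copies. For every compact set $K$,*

$$
\mathbb Eh_K(S_n)\le m^{o(1)}(\sqrt n+\sqrt B)\,w(K).
$$

The proof alternates two operations. One replaces a random test vector by a sum of independent terms. The other removes a part that carries little information about the sample. We prepare for them with three lemmas.

**Lemma A.2.** *Let $H$ be holomorphic on the unit disc, with $|H|\le M$ there and $|H|\le b$ on $[0,1/4]$. For integers $d\ge1$ and $1\le j\le3$,*

$$
\max_{[0,1/4]}|H^{(j)}|\le Cd^{2j}(b+2^{-d}M).
$$

*Proof.* Let $Q$ be the Taylor polynomial of $H$ of degree $d$. Cauchy's estimates give $|H-Q|\le2^{-d}M$ on the disc of radius $1/2$. They then give $|(H-Q)^{(j)}|\le C2^{-d}M$ on $[0,1/4]$.

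On this interval, Markov's inequality states that $\max|Q'|\le8d^2\max|Q|$ for every polynomial of degree at most $d$. Apply it $j$ times. □

For a square-integrable random vector $Z\in\mathbb R^m$, define

$$
w(Z)=\sup\mathbb E\langle Z,g\rangle,
$$

where the supremum is over all couplings of $Z$ with a standard Gaussian vector. This quantity depends only on the law of $Z$, and $w(Z)\le w(K)$ if $Z\in K$ almost surely.

Any coupling extends to other variables on the probability space by drawing $g$ conditionally on $Z$ alone. Consequently $w$ is a seminorm, and conditional expectation does not increase it.

**Lemma A.3.** *Let $w(Z)\le W$, where $W>0$, and let $k>0$. Using $Z$ and independent randomness, one can generate $Z'$ with the same law as $Z$ such that*

$$
I(Z;Z')\le k,\qquad\|Z-Z'\|_2^2\le2W^2/k .
$$

*Proof.* Let $Y=\sqrt s\,Z+g$ with $g$ independent of $Z$. Put $\hat Z=\mathbb E[Z\mid Y]$ and $e(s)=\|Z-\hat Z\|_2^2$. Draw $Z'$ afresh from the conditional law of $Z$ given $Y$. Then $\|Z-Z'\|_2^2=2e(s)$, and

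$$
W\ge\mathbb E\langle Z',g\rangle=\mathbb E\langle\hat Z,Y-\sqrt s\,Z\rangle=\sqrt s\,\big(\|Z\|_2^2-\|\hat Z\|_2^2\big)=\sqrt s\,e(s).
$$

The identity $I(Z;Y)=\frac12\int_0^se(r)\,dr$, valid for square-integrable $Z$ [8], now gives $I(Z;Z')\le W\sqrt s$. Take $\sqrt s=k/W$. □

Suppose now that $X$ has a symmetric law, and let $X_1,\dots,X_n$ be independent copies. For an odd map $V:\mathbb R^m\to\mathbb R^m$, define

$$
\|V\|^2=n\,\mathbb E|V(X)|^2,\qquad w[V]=w\Big(\sum_{i=1}^nV(X_i)\Big),\qquad\gamma[V]=n\,\mathbb E\langle V(X),X\rangle .
$$

If $A=-A$, then

$$
w[V\mathbf 1_A]\le w[V]. \tag{A.1}
$$

Indeed, flipping the signs of the $X_i$ outside $A$ preserves the law of $\sum_iV(X_i)$. The average of the original and flipped sums is $\sum_i(V\mathbf 1_A)(X_i)$.

**Lemma A.4.** *Let $\|Z\|_2\le3$, and suppose that $\mathbb E[Z\mid X_1,\dots,X_n]$ is a symmetric function of its $n$ arguments. Let $V_Z$ be the odd part of $x\mapsto\mathbb E[Z\mid X_1=x]$. Then*

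$$
\|V_Z\|\le\|Z\|_2,\qquad w[V_Z]\le CL^2(w(Z)+1),
$$

*and $\gamma[V_Z\mathbf 1_A]=n\,\mathbb E[\langle Z,X_1\rangle\mathbf 1_A(X_1)]$ whenever $A=-A$.*

*Proof.* The identity holds because $x\mathbf 1_A(x)$ is odd.

Write the orthogonal Hoeffding decomposition as $\mathbb E[Z\mid X_1,\dots,X_n]=\sum_jZ_j$, where $Z_j$ collects the terms of order $j$. In particular,

$$
Z_1=\sum_i\big(\mathbb E[Z\mid X_i]-\mathbb EZ\big).
$$

The odd part of $Z_1$ under a simultaneous sign change of the sample is $\sum_iV_Z(X_i)$. This proves the norm bound and shows that $w[V_Z]\le w(Z_1)$.

Fix any coupling of the sample with $g$, and put $H(z)=\sum_jz^j\,\mathbb E\langle Z_j,g\rangle$. Orthogonality gives $|H|\le3\sqrt m$ on the unit disc.

For $z\in[0,1]$, resample each $X_i$ independently with probability $1-z$, and evaluate $\sum_jZ_j$ at the new sample. Its conditional expectation given the original sample is $\sum_jz^jZ_j$. The new sample has the original law, so $|H(z)|\le w(Z)$.

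Lemma A.2 with $d=\lceil20L\rceil$ now bounds $H'(0)=\mathbb E\langle Z_1,g\rangle$ by $CL^2(w(Z)+1)$. □

*Proof of Lemma A.1.* Symmetrization costs a factor of two, so assume that $X$ is symmetric. The case $w(K)=0$ is trivial. Otherwise translate and scale so that $0\in K$ and $w(K)=1$.

Let $Z$ be a maximizer of $\langle\theta,S_n\rangle$ over $K$, chosen as a measurable function of $S_n$. By (2) and Lemma A.4, the map $V_0=V_Z$ satisfies

$$
\gamma[V_0]=\mathbb Eh_K(S_n),\qquad\|V_0\|\le3,\qquad w[V_0]\le CL^2 .
$$

We will iterate the following claim.

**Claim.** *Let $V$ be odd, with $\|V\|\le3$ and $w[V]\le W$, where $W\ge1$. For every $R\ge1$ there is an odd $\tilde V$ such that*

$$
\|\tilde V\|\le\|V\|/R,\qquad w[\tilde V]\le CL^3W,\qquad\gamma[V]\le\gamma[\tilde V]+CL^2RW(\sqrt n+\sqrt B). \tag{A.2}
$$

To prove it, note that the region $|V|\le m^{-3}$ contributes at most $nBm^{-3}\le1$ to $\gamma[V]$. The region $|V|>m^3$ contributes at most $B\|V\|^2m^{-3}\le1$. Split the rest into $O(L)$ symmetric sets, on each of which $a/2<|V|\le a$ for some $a$.

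Fix one such set $A$ of positive probability, and put

$$
U=V\mathbf 1_A,\qquad\nu=n\,\mathbb P(X\in A),\qquad s=\|U\|,\qquad k=2(RW/s)^2 .
$$

Then $a\le2s/\sqrt\nu$ and $s\sqrt k=\sqrt2\,RW$.

*Case 1: $k\ge\nu B$.* Set $\tilde U=0$. We have

$$
\gamma[U]\le\nu aB\le2s\sqrt\nu\,B\le2s\sqrt k\,\sqrt B\le3RW\sqrt B .
$$

*Case 2: $k<\nu B$.* Let $Z=\sum_iU(X_i)$. By (A.1), $w(Z)\le W$. Take $Z'$ from Lemma A.3, and set $\tilde U=V_{Z-Z'}\mathbf 1_A$. Since $\|Z-Z'\|_2\le s/R$ and $w(Z-Z')\le2W$, Lemma A.4 gives

$$
\|\tilde U\|\le s/R,\qquad w[\tilde U]\le CL^2W,
$$

and

$$
\gamma[U]-\gamma[\tilde U]=n\,\mathbb E[\langle Z',X_1\rangle\mathbf 1_A(X_1)]. \tag{A.3}
$$

Let $\delta(x)$ be the divergence of the conditional law of $Z'$, given $X_1=x$, from its unconditional law. Mutual information is superadditive over independent variables. Exchangeability and data processing therefore give

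$$
n\,\mathbb E\,\delta(X_1)\le I(Z';X_1,\dots,X_n)\le k .
$$

We next use the tail assumption. Define

$$
M(x)=\mathbb E\big[\exp(|\langle U(X),x\rangle|/a)\ \big|\ X\in A\big].
$$

Since $|U|\le a$, Fubini's theorem gives $\mathbb EM(X_1)\le2$. Call $x$ *good* if $M(x)\le m^5$. By Cauchy–Schwarz, the other points contribute at most $nBs\sqrt{2m^{-5}}\le1$ to (A.3).

For good $x$, Jensen's inequality gives

$$
\mathbb E\big[\exp\big(|\langle U(X),x\rangle|/(5aL)\big)\ \big|\ X\in A\big]\le e .
$$

The vector $Z'$ has the law of a sum of $n$ independent copies of the symmetric vector $U(X)$. Also, $\cosh(\lambda y)-1\le\lambda^2(\cosh y-1)$ for $0<\lambda\le1$. For such $\lambda$ it follows that

$$
\log\mathbb E\exp\Big(\frac{\lambda\langle Z',x\rangle}{5aL}\Big)\le e\lambda^2\nu .
$$

By (3), every good $x$ satisfies

$$
\mathbb E[\langle Z',x\rangle\mid X_1=x]\le5aL\big(\delta(x)/\lambda+e\lambda\nu\big).
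$$

Integrate over the good points of $A$, multiply by $n$, and choose $\lambda=\min(1,\sqrt k/\nu)$. Their contribution to (A.3) is at most

$$
\begin{aligned}
5aL\big(k/\lambda+e\lambda\nu^2\big)&\le20aL\,(\nu\sqrt k+k)\\
&\le40L\,s\sqrt k\,\big(\sqrt\nu+\sqrt{k/\nu}\big)\\
&\le CLRW(\sqrt n+\sqrt B).
\end{aligned}
$$

Let $\tilde V$ be the sum of the $O(L)$ maps $\tilde U$. Their supports are disjoint, which gives the first inequality in (A.2). Summing the estimates above gives the other two. This proves the claim.

Apply the claim $r=\lceil\sqrt L\rceil$ times, starting from $V_0$, with $R=m^{1/r}$. The last map satisfies $\|V_r\|\le3/m$. Since $\mathbb E|X|^2\le2m$, Cauchy–Schwarz gives $\gamma[V_r]\le(3/m)\sqrt{2nm}\le\sqrt n$. Altogether,

$$
\mathbb Eh_K(S_n)\le(CL^3)^{r+2}\,m^{1/r}(\sqrt n+\sqrt B).
$$

The prefactor is $\exp(O(\sqrt L\log L))=m^{o(1)}$. □

### A.2 Proof of Lemma 1

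Set $X=\tilde T/(2\kappa)$ and $X'=\tilde T'/(2\kappa)$. By (6), both are $1$-sub-exponential and bounded by $B=21L\sqrt m$. Put

$$
n=\lceil B\rceil,\qquad\tau=B^{-1/2},\qquad\alpha=m^{-\varepsilon/6}.
$$

Let $S_j$ and $S'_j$ be partial sums of independent copies of $X$ and $X'$. Let $J,J'$ be uniform on $\{0,\dots,n-1\}$. Taking these sequences, indices, and $g$ independent, define

$$
F(x)=\mathbb Ef\big(x+\alpha g+\alpha\tau(S_J+S'_{J'})\big).
$$

This function is smooth and convex, and its gradient lies in $K$.

**Part (a).** Jensen's inequality gives $F\ge f$. Since $f(x+y)-f(x)\le h_K(y)$, Lemma A.1 gives $F\le f+m^{o(1)}\alpha w$. Gaussian integration by parts gives $\operatorname{Tr}\nabla^2F\le w/\alpha\le mw$.

**Part (b).** Fix $x$, and let

$$
H(z)=\mathbb EF(x+\alpha\tau zX)-F(x).
$$

On the real line, $H$ is convex and nonnegative, with $H(0)=0$. Thus $0\le H\le H(1)$ on $[0,1]$.

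The random index $J$ makes $H(1)$ a telescoping sum. With $Z=x+\alpha g+\alpha\tau S'_{J'}$, Lemma A.1 gives

$$
H(1)=\frac1n\,\mathbb E\big[f(Z+\alpha\tau S_n)-f(Z)\big]\le\frac{\alpha\tau}n\,\mathbb Eh_K(S_n)\le\frac{m^{o(1)}\alpha w}n. \tag{A.4}
$$

To extend $H$ to complex arguments, put $\Phi(y)=\mathbb Ef(x+\alpha y+\alpha\tau(S_J+S'_{J'}))$. This function is $3\alpha w$-Lipschitz by (2). The formula for a shifted Gaussian density gives

$$
H(z)=\mathbb E\big[(\Phi(g)-\Phi(0))(\rho_z(g)-1)\big],\qquad
\rho_z(y)=\mathbb E\exp\big(\tau z\langle X,y\rangle-\tfrac12\tau^2z^2|X|^2\big).
$$

Because $X$ is bounded, this expression defines an entire function of $z$. We have $\mathbb E\rho_z(g)=1$. For an independent copy $X^\circ$ of $X$ and $|z|\le1$,

$$
\mathbb E|\rho_z(g)|^2=\mathbb E\exp\big(\tau^2|z|^2\langle X,X^\circ\rangle\big)\le2,
$$

since $\tau^2|X^\circ|\le1$. By Cauchy–Schwarz, $|H|\le3\alpha w\sqrt m$ on the unit disc.

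Lemma A.2 with $d=\lceil20L\rceil$, together with (A.4), gives $|H'''|\le m^{o(1)}\alpha w/n$ on $[0,1/4]$.

Finally, $G(t)-G(0)=H(2\kappa t/(\alpha\tau))$. For $0\le t\le3m^{-1/4-\varepsilon/2}$, the argument of $H$ is at most $m^{-\varepsilon/3+o(1)}\le1/4$. Hence

$$
|G'''(t)|\le\Big(\frac{2\kappa}{\alpha\tau}\Big)^3\frac{m^{o(1)}\alpha w}n=m^{1/4+\varepsilon/3+o(1)}w .
$$

The argument for $\tilde T'$ is identical. □
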